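# Sharp Regret Rates for Decentralized Forecasting and Operations in Assemble-to-Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Long, Nguyen and Qi proposed to decentralize two-stage distributionally robust optimization: a forecasting team sends one demand distribution to an operations team, which solves an ordinary stochastic program. When means grow like $k$ and standard deviations like $k^{s/2}$, with $1\le s<2$, their two-point forecast has regret $O(k^{s/2})$ against the robust optimum. We determine how far this order can be improved in every assemble-to-order network without substitution, under expectation or conditional value-at-risk, when the forecaster does not see costs or budgets.

Under mean–variance ambiguity, the minimax regret of $m$-point forecasts has exact order $k^{s/2}/m^2+r(k)$, where $r(k)$ is $0$, $k^{s-1}$ or $k^{s/2}$. A forecaster who knows the selling prices can always achieve zero regret if and only if any two products that share a component have proportional bills of materials. In every other network, there are prices and two arbitrarily close cost vectors for which no forecast improves on order $k^{s/2}$. We also classify the networks when prices are hidden. Under 2-Wasserstein ambiguity with known prices, the minimax regret is zero if the bill-of-materials matrix has rank one, and has order $k^{s/2}$ otherwise.

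## 1. Introduction

An assemble-to-order firm buys components before it knows demand and assembles products afterwards. If the demand distribution is only partly known, the firm can choose its stock by distributionally robust optimization (DRO). The data for this problem, however, usually sit in different departments. Forecasters know about demand, while the operations team knows procurement costs and budgets.

Lin et al. (2024) modeled this division as a leader–follower problem. The forecaster converts the ambiguity set into a single distribution, and the operations team optimizes against it. They proved that a two-point distribution is asymptotically optimal in large markets. Their proof bounds the regret by $O(k^{s/2})$ at market size $k$, and they left the exact convergence rate open. Their theorem also covers the forecast that reports only the mean. It therefore leaves unclear whether a richer forecast can do better, and for which firms.

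For a single product the answer is known. The robust newsvendor of Scarf (1958) orders, at every cost, as an ordinary newsvendor would under one heavy-tailed distribution (Müller and Stoyan 2002, Shapiro and Kleywegt 2002). Das et al. (2021) studied this equivalence for other moments, and Mao et al. (2022) developed a theory of such aggregated distributions for scalar risks. For several products, Long et al. (2024) obtained decision-independent worst-case distributions for supermodular recourse costs, using ambiguity sets based on means, supports and absolute deviations. Other recent work treats risk-averse newsvendors (Li et al. 2025), multi-location inventory (Foussoul and Goyal 2024) and general two-stage problems (Qi and Yang 2026), in each case for a decision maker who knows the costs. To our knowledge, it has not been determined which networks admit an equivalent forecast, or how much is lost in those that do not.

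**Contributions.** We answer these questions for networks without substitution, under expectation or conditional value-at-risk (CVaR), with costs and budgets hidden from the forecaster.

- **A classification.** For mean–variance ambiguity, we find the order of the minimax regret for every network and every number of scenarios, both with known and with hidden prices.
- **An exact mechanism.** If products that share a component have proportional bills of materials, a price-dependent forecast reproduces the robust objective exactly at every scale. This class contains the single-warehouse system in the case study of Lin et al.
- **A matching obstruction.** In every other network there are prices at which robust decisions violate a comparative-statics law that all forecasts obey. The order obtained by Lin et al. is then optimal among all forecasts.
- **Wasserstein ambiguity.** With known prices, the dividing line is whether the bill-of-materials matrix has rank one.

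Sections 2 and 3 set up the problem. Sections 4 and 5 treat the two ambiguity sets, Section 6 gives an example, and Section 7 concludes. Appendix A contains the technical proofs.

**Notations.** Vector inequalities, including strict ones, hold in every coordinate. We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Throughout, $\lambda\triangleq k^{s/2}$. Implicit constants may depend on the network, the risk level, the exponent $s$ and the base ambiguity parameters. They never depend on $k$ or $m$.

## 2. Preliminaries

There are $N$ products. The bill-of-materials matrix $A\ge0$ has one row per component and one nonzero column per product. Given stock $x\ge0$, prices $p\ge0$ and demand $d\ge0$, the second-stage cost is
$$g(x,d)=\min\{-p^\top y:\ 0\le y\le d,\ Ay\le x\}.$$
This is the model of Lin et al. with $H=I$, the case used in all their experiments.

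The risk measure is CVaR at level $\beta\in(0,1]$:
$$\varrho(L)=\max\{\mathbb E[ZL]:0\le Z\le1/\beta,\ \mathbb EZ=1\}=\inf_t\{t+\mathbb E(L-t)^+/\beta\}.$$
The case $\beta=1$ is the expectation. We put $\alpha=\sqrt{1/\beta-1}$. CVaR is monotone, translation invariant and sublinear, and it is additive on comonotone losses.

An *instance* is a tuple $(p,c,G,b)$ with $p\in[0,1]^N$, $c\ge0$ and $b\ge0$, such that $\mathcal X(b)=\{x\ge0:Gx\le b\}$ is bounded. The bound on $p$ fixes the currency unit. Given an ambiguity set $\mathcal A_k$ at scale $k\ge1$, define
$$\mathrm{Obj}_k(x)=c^\top x+\sup_{\mathbb P\in\mathcal A_k}\varrho_{\mathbb P}(g(x,d)),\qquad \mathrm{OPT}_k=\min_{x\in\mathcal X(kb)}\mathrm{Obj}_k(x).$$

**Definition 1 (Network types).** A network is

- *dedicated* if no two products share a component;
- *pooled* if it is not dedicated, and any two products that share a component have proportional columns in $A$;
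- *coupled* if two products with nonproportional columns share a component.

For example, a warehouse that allocates each item among several stores is pooled.

## 3. Mechanism Design with Private Costs

A *forecast* is any distribution $\mathbb Q$ on $\mathbb R^N_+$. It need not belong to $\mathcal A_k$, and it needs no finite moments because $g(x,\cdot)$ is bounded. The operations team chooses
$$x_{\mathbb Q}\in\arg\min_{x\in\mathcal X(kb)}\{c^\top x+\varrho_{\mathbb Q}(g(x,d))\},$$
and the *regret* is $\mathrm{Reg}_k=\mathrm{Obj}_k(x_{\mathbb Q})-\mathrm{OPT}_k$. All our results hold for every tie-breaking rule.

Let $\mathcal Q_m$ be the set of forecasts with at most $m$ atoms, and let $\mathcal Q_\infty$ be the set of all forecasts. The minimax regrets with public and with private prices are
$$R^{\rm pub}_m(k)=\sup_p\ \inf_{\mathbb Q\in\mathcal Q_m}\ \sup_{c,G,b}\mathrm{Reg}_k,\qquad R^{\rm pri}_m(k)=\inf_{\mathbb Q\in\mathcal Q_m}\ \sup_{p,c,G,b}\mathrm{Reg}_k .$$
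Clearly $R^{\rm pub}_m\le R^{\rm pri}_m$. In both cases the forecaster knows $A$, $\beta$ and $\mathcal A_k$. The mechanisms of Lin et al. with fixed parameters are admissible in both problems. A mechanism tuned to the actual costs is not.

We use one observation repeatedly. If the forecast objective is within $\eta$ of $\mathrm{Obj}_k$ at every $x$, then the regret is at most $2\eta$. Since $|g(x,d)-g(x,d')|\le\|d-d'\|_1$, the point forecast at any $d^0\ge 0$ satisfies
$$\mathrm{Reg}_k\le\frac2\beta\sup_{\mathbb P\in\mathcal A_k}\mathbb E_{\mathbb P}\|d-d^0\|_1. \tag{1}$$

## 4. Optimal Regret for Moment-Based Ambiguity Sets

**Assumption 1 (Moment ambiguity).** Fix $\mu,\sigma>0$ and $s\in[1,2)$. The set $\mathcal A_k$ consists of the distributions on $\mathbb R^N_+$ with mean $k\mu$ and $\mathrm{Var}(d_i)\le k^s\sigma_i^2$ for all $i$.

### 4.1. A Classification

**Theorem 1 (Minimax regret).** *Under Assumption 1, there are constants $C$ and $k_0$ such that, for all $k\ge k_0$ and all $m\in\{1,2,\dots,\infty\}$, both minimax regrets satisfy*
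$$\frac1C\Big(\frac{k^{s/2}}{m^2}+r(k)\Big)\le R_m(k)\le C\Big(\frac{k^{s/2}}{m^2}+r(k)\Big),$$
*with $r(k)$ given by the following table.*

| Network | Public prices | Private prices, $\beta=1$ | Private prices, $\beta<1$ |
|---|---|---|---|
| Dedicated | $0$ | $0$ | $0$ |
| Pooled | $0$ | $k^{s-1}$ | $k^{s/2}$ |
| Coupled | $k^{s/2}$ | $k^{s/2}$ | $k^{s/2}$ |

*Wherever the entry is $0$, a forecast in $\mathcal Q_\infty$ attains zero regret at every $k\ge1$.*

Under Poisson scaling, $s=1$, the best possible regret is thus zero, of constant order, or of order $\sqrt k$. Whenever bounded regret is possible, order $k^{1/4}$ scenarios are necessary and sufficient for it. The table also measures the value of telling the forecaster the prices. In a risk-averse pooled network, this information reduces the minimax regret from order $k^{s/2}$ to zero.

### 4.2. Proof of Theorem 1

#### 4.2.1. Lower Bounds

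Every coupled network contains a two-product subsystem whose cost, for suitable prices and after a linear change of variables $x\mapsto\zeta$, is locally
$$c^\top x+g(x,d)=h(\zeta-Bd)-w^\top\zeta,\qquad h(v)=\max\{0,v_1,v_2,q^\top v\}. \tag{2}$$
Here $q\ge\mathbf 1$, the matrix $B$ is nonnegative, and $w\in\mathbb R^2$ is a vector of profit margins determined by $c$. Every forecast obeys the following law.

**Lemma 1 (Comparative statics).** *Let $\mathbb Q$ be a forecast, and let $w$ and $w'$ have coordinate sums below one. Let $\zeta$ be a local minimizer of $\varrho_{\mathbb Q}(h(\zeta-Bd))-w^\top\zeta$, and let $\zeta'$ be one for $w'$. If $\zeta'>\zeta$, then $w_2'\ge w_2$.*

The proof uses increasing differences, as in Topkis (1998). Similar sign restrictions separate random-utility models from more general models of discrete choice (Hofbauer and Sandholm 2002, Feng et al. 2017).

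Robust decisions violate this law. The adversary has one variance budget for each demand, and it must spread that budget over several kinks of $h$.

**Proposition 1 (Coupled networks).** *Under Assumption 1, let $A$ be coupled. There are $\delta>0$ and two instances, independent of $k$ and differing only in $c$, such that for all large $k$ every forecast has regret at least $\delta k^{s/2}$ on one of them. The two cost vectors can be chosen arbitrarily close, with $\delta$ depending on the choice.*

*The same conclusion holds in the following model with substitution. Replace $y\le d$ by $Hy\le d$, where $H\ge0$ has one nonzero entry per column, and suppose that two products with nonproportional columns of $A$ serve the same demand.*

In these instances $\mathrm{OPT}_k$ is negative and of order $k$. Hence the ratio $\mathrm{Obj}/\mathrm{OPT}$ studied by Lin et al. cannot approach one faster than $k^{s/2-1}$ on both of them.

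**Proposition 2 (Pooled networks with private prices).** *Under Assumption 1, let $A$ be pooled. There is $\delta>0$ such that for all large $k$:*

*(i) if $\beta<1$, every forecast has regret at least $\delta k^{s/2}$ on one of two fixed instances;*

*(ii) if $\beta=1$, every forecast has regret at least $\delta k^{s-1}$ on one of three instances, whose costs depend on $k$.*

**Proposition 3 (Finitely many scenarios).** *Under Assumption 1, every network has a constant $\delta>0$ such that $R^{\rm pub}_m(k)\ge\delta k^{s/2}/m^2$ for all large $k$ and all $m$.*

#### 4.2.2. Upper Bounds

Suppose that $A$ is not coupled. The products then split into *blocks*, such that different blocks use disjoint components and the columns within a block are proportional. We choose the unit of each product so that the columns within a block are equal. This changes only constants. The constraint $Ay\le x$ now says that $\sum_{j\in J}y_j\le t_J(x)$ for every block $J$, where $t_J(x)$ is the number of units that $x$ can build for that block.

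Within a block, label the products with positive prices so that $p_1\ge\dots\ge p_n>p_{n+1}\triangleq0$. Put $\Delta_l=p_l-p_{l+1}$ and $S_l=d_1+\dots+d_l$. Serving higher prices first is optimal, so the revenue and the robust revenue of the block are
$$\mathrm{Rev}_J(t,d)=\sum_{l=1}^n\Delta_l\min\{t,S_l\},\qquad \phi_J(t)=-\sup_{\mathbb P\in\mathcal A_k}\varrho_{\mathbb P}(-\mathrm{Rev}_J(t,d)).$$

Our mechanism reads demands off the marginal value of stock. For a concave function $\psi_J$, define $\kappa(v)=\inf\{t\ge0:\psi_J'(t+)\le v\}$. For $u\in(0,1)$, set $S_0(u)=0$ and
$$S_l(u)=\kappa(p_l-u\Delta_l),\qquad d_l(u)=S_l(u)-S_{l-1}(u). \tag{3}$$
Products with price zero receive demand zero. With probability $\beta$ the forecast is $d(U)$, where $U$ is uniform on $(0,1)$ and common to all blocks. With probability $1-\beta$ it is a fixed vector that dominates every $d(u)$. For one product, $\beta=1$ and $\psi_J=\phi_J$, this is the construction of Shapiro and Kleywegt (2002).

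**Proposition 4 (An exact mechanism).** *Under Assumption 1, suppose that $A$ is not coupled. The forecast (3) with $\psi_J=\phi_J$ satisfies*
$$\varrho_{\mathbb Q}(g(x,d))=\sup_{\mathbb P\in\mathcal A_k}\varrho_{\mathbb P}(g(x,d))\qquad\text{for all }x\ge0.$$
*If $A$ is dedicated, one forecast has this property for all prices.*

**Proposition 5 (Approximate mechanisms).** *Under Assumption 1, the following hold for all large $k$ and all $m$.*

*(i) If $A$ is not coupled, $R^{\rm pub}_m(k)=O(k^{s/2}/m^2)$. If $A$ is dedicated, the same bound holds for $R^{\rm pri}_m(k)$.*

*(ii) If $A$ is pooled and $\beta=1$, then $R^{\rm pri}_m(k)=O(k^{s/2}/m^2+k^{s-1})$.*

Propositions 1–3 and the inequality $R^{\rm pub}_m\le R^{\rm pri}_m$ give all the lower bounds in Theorem 1. Inequality (1) with $d^0=k\mu$ gives the upper bound for the entries $k^{s/2}$. Propositions 4 and 5 give the remaining upper bounds. This proves the theorem. ∎

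## 5. Optimal Regret for Wasserstein Ambiguity Sets

We again use the scaling of Lin et al.

**Assumption 2 (Wasserstein ambiguity).** Fix $\hat\mu>0$, $\hat\Sigma\succeq0$, $\varepsilon>0$ and $s\in[1,2)$. Let $\hat{\mathbb P}_k$ be any distribution on $\mathbb R_+^N$ with mean $k\hat\mu$ and covariance at most $k^s\hat\Sigma$. The set $\mathcal A_k$ consists of the distributions on $\mathbb R^N_+$ within Euclidean 2-Wasserstein distance $k^{s/2}\varepsilon$ of $\hat{\mathbb P}_k$.

### 5.1. A Dichotomy

**Theorem 2 (Minimax regret, Wasserstein case).** *Let Assumption 2 hold. If $A$ has rank one, then $R^{\rm pub}_\infty(k)=0$ for every $k$. Otherwise, $R^{\rm pub}_m(k)$ and $R^{\rm pri}_m(k)$ are both $\Theta(k^{s/2})$ as $k\to\infty$, uniformly in $m$.*

### 5.2. Proof Sketch of Theorem 2

A rank-one network has a single block, so mechanism (3) remains exact. With two blocks, the adversary shares its transport budget between them, and even two unrelated products violate Lemma 1. We show this at small margins, where the transport budget matters more than the nominal distribution. A pigeonhole argument over finitely many margin scales handles arbitrary nominal distributions. The full proof is in Appendix A.4.

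## 6. A Numerical Example

Let product 1 use component 1, and let product 2 use components 1 and 2. Take $p=(1,2)$, before normalizing the currency, together with $\sigma=(1,1)$ and $\beta=1$. Write $x=(\zeta_1+\zeta_2,\zeta_2)$ and $\zeta=k\mu+\lambda z$. By formula (7) below, the robust solution has the limit
$$z_1=-\frac{1-2w_1}{2\sqrt{w_1(1-w_1)}}-\frac1{\sqrt V},\qquad z_2=-\frac{1-2w_2}{2\sqrt V},\qquad V=2w_1+w_2-w_2^2,$$
whenever $0<2w_1<w_2$ and $w_1+w_2<1$.

| Costs $c$ | Margins $w$ | Limit $z$ (rounded) |
|---|---|---|
| $(0.95,\ 0.80)$ | $(0.05,\ 0.25)$ | $(-3.93,\ -0.47)$ |
| $(0.90,\ 0.86)$ | $(0.10,\ 0.24)$ | $(-2.95,\ -0.42)$ |

From the first row to the second, product 2 becomes less profitable and its competitor for component 1 becomes more profitable. The robust firm nevertheless plans for more of both. By Lemma 1, no forecast induces both decisions.

## 7. Conclusion

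With costs hidden from the forecaster, the room for improving the two-point mechanism depends on the bill of materials. Under mean–variance ambiguity, its order of regret is optimal in every coupled network. In all other networks, a forecaster who knows the prices can remove the regret entirely. We have not classified all networks with substitution, risk measures outside the CVaR family, or rank-one networks under Wasserstein ambiguity with private prices.

## Appendix A. Proofs of Technical Results

### A.1. Tools

**Subsystems.** Select some products and components so that each selected product uses a selected component. Set all other prices and costs to zero. As the budget, cap the selected components at a large multiple of $k$. Cap the others at a multiple so much larger that they never limit the selected products when stocked at their caps.

Both the forecast objective and the robust objective are at least their counterparts in the subsystem, with equality when the unselected components are at their caps. Hence $x_{\mathbb Q}$ restricts to a forecast-optimal decision of the subsystem, and its regret is at least the regret there. It therefore suffices to prove lower bounds for subsystems. Regret is homogeneous in $(p,c)$, so we may also use any fixed prices.

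**Scarf's bound.** Let $\phi_0(z)=\frac12(z-\sqrt{1+z^2})$. If $X$ has mean zero and variance at most one, then $\mathbb E|X-z|\le\sqrt{1+z^2}$. Thus
$$\mathbb E\min\{z,X\}\ge\phi_0(z),\qquad 0\le\min\{z,0\}-\phi_0(z)\le\frac1{2(1+|z|)}. \tag{4}$$
The first inequality is tight for the mean-zero variable $T_z$ with values $z\pm\sqrt{1+z^2}$, which has variance one.

The next lemma is a CVaR version of the marginal moment bound of Bertsimas et al. (2004) and Natarajan et al. (2009).

**Lemma 2 (Worst-case risk).** *Let $f(\xi)=\max_j\{a_j-\omega_j^\top\xi\}$ be a finite maximum. Over all laws with $\mathbb E\xi=0$ and $\mathbb E\xi_i^2\le\sigma_i^2$,*
$$\sup\varrho(f(\xi))=\max_\pi\Big\{\mathbb E_\pi a_j+\sum_i\sigma_i\sqrt{\mathbb E_\pi\omega_{ji}^2/\beta-(\mathbb E_\pi\omega_{ji})^2}\Big\},$$
*where $\pi$ ranges over distributions of the index $j$. A finitely supported law attains the supremum.*

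*Proof.* Given $\xi$, let $j$ be a random maximizing index and $Z$ an optimal density in the definition of $\varrho$. Let $\pi$ be the law of $j$ under the density $Z$. Then $\varrho(f(\xi))=\mathbb E_\pi a_j-\sum_i\mathrm{Cov}(Z\omega_{ji},\xi_i)$. The Cauchy–Schwarz inequality and $Z^2\le Z/\beta$ give "$\le$".

Conversely, draw $j\sim\pi$. Independently, let $Z=1/\beta$ with probability $\beta$ and $Z=0$ otherwise. Set
$$\xi_i=-\sigma_i\,\frac{Z\omega_{ji}-\mathbb E_\pi\omega_{ji}}{\sqrt{\mathrm{Var}(Z\omega_{ji})}},$$
or $\xi_i=0$ if the variance vanishes. Then $\varrho(f(\xi))\ge\mathbb E[Z(a_j-\omega_j^\top\xi)]$, which equals the expression in braces. ∎

We apply Lemma 2 to $\xi=(d-k\mu)/\lambda$. Its upper bound is valid for every $k$. For a fixed $f$ it is exact for large $k$, because $k/\lambda\to\infty$ makes the attaining law satisfy $d\ge0$.

We will also use the following fact. Suppose that $F(z)=\max_u\{u^\top z+\Gamma(u)\}$, where $\Gamma$ is concave and is differentiable at an interior point $w$ of its domain. Then
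$$F(z)-w^\top z\quad\text{has the unique minimizer}\quad z^*(w)=-\nabla\Gamma(w). \tag{5}$$
Indeed, this function is at least $\Gamma(w)$, with equality exactly when $-z$ is a supergradient of $\Gamma$ at $w$.

**Lemma 3 (Stability).** *Let $f$ be continuous on a closed ball $\mathcal B$ whose center $z^*$ is its unique minimizer. There is $\delta>0$ with the following property. If $\tilde f$ is convex on a convex set containing $\mathcal B$, and $|\tilde f-f|\le\delta$ on $\mathcal B$, then every $\delta$-minimizer of $\tilde f$ lies in the interior of $\mathcal B$.*

*Proof.* Let $4\delta=\min_{\partial\mathcal B}f-f(z^*)$. Then $\tilde f\ge\tilde f(z^*)+2\delta$ on $\partial\mathcal B$, and by convexity also outside $\mathcal B$. ∎

Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets (Rockafellar 1970, Theorem 10.8). Pointwise limits therefore suffice for applying Lemma 3.

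### A.2. Proofs of the Lower Bounds

**Proof of Lemma 1.** Put $F(\zeta)=\varrho_{\mathbb Q}(h(\zeta-Bd))$ and $E(\zeta)=\mathbb E_{\mathbb Q}h(\zeta-Bd)/\beta$. Both are finite and convex, so local minimizers are global. Also $F\le E$, because $h\ge0$.

We first show that $\zeta$ minimizes $E(\cdot)-w^\top(\cdot)$. Choose $t\ge0$ with $F(\zeta)=t+\mathbb E(h(\zeta-Bd)-t)^+/\beta$. Since $h(v-t\mathbf 1)\le(h(v)-t)^+$,
$$F(\zeta)-w^\top\zeta\ge E(\zeta-t\mathbf 1)-w^\top(\zeta-t\mathbf 1)+t(1-w_1-w_2).$$
The optimality of $\zeta$ and $E\ge F$ force $t=0$. Thus $E(\zeta)=F(\zeta)$, and the claim follows. The same argument applies to $\zeta'$ and $w'$.

Next we show that $h(v+\eta e_2)-h(v)$ is nondecreasing in $v$ for every $\eta>0$. Monotonicity in $v_2$ follows from convexity. If $v_2<0$, only the slopes $0\le e_1\le q$ can be active in $h$. If $v_2>0$, only the slopes $e_2\le q$ can be active. In each case the slopes form a chain, so raising $v_1$ can only raise the largest active slope. The right derivative of $h$ in $v_2$ is therefore nondecreasing in $v_1$ whenever $v_2\ne0$. Integrating in $v_2$ proves the claim.

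Finally, take $\eta>0$ with $\zeta\le\zeta'-\eta e_2$. Then
$$\eta w_2\le E(\zeta+\eta e_2)-E(\zeta)\le E(\zeta')-E(\zeta'-\eta e_2)\le\eta w_2'.\qquad∎$$

**Proof of Proposition 1.**

*Step 1: A shared component.* Select two nonproportional products, a component they share, and a second component that makes the $2\times2$ submatrix invertible. After relabeling and changing units, the constraints are
$$y_1+y_2\le x_1,\qquad ay_1+y_2\le x_2,\qquad 0\le y\le Bd,$$
where $0\le a<1$ and $B$ is a positive diagonal matrix acting on the two selected demands. Take the prices $q=(1+a,2)/(1-a)$. Write $x=(\zeta_1+\zeta_2,\ a\zeta_1+\zeta_2)$ with $\zeta>0$, and put $\bar d=Bd$. By linear programming duality, the revenue is
$$\min_{u\ge0}\ u^\top x+\bar d_1(q_1-u_1-au_2)^++\bar d_2(q_2-u_1-u_2)^+ .$$
The minimum is attained at a vertex of the arrangement formed by the two axes and the two kink lines. The vertices $0$, $(0,q_2)$, $(q_1,0)$ and $\mathbf 1/(1-a)$ give the values
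$$q^\top\bar d,\qquad q^\top\zeta-(\zeta_1-\bar d_1),\qquad q^\top\zeta-(\zeta_2-\bar d_2),\qquad q^\top\zeta .$$
The remaining vertices are $(q_2,0)$ and, if $a>0$, $(0,q_1/a)$. They give at least $q^\top\zeta$, because $ax_1\le x_2\le x_1$. This proves (2) for $\zeta>0$, with $w$ defined by $w^\top\zeta=q^\top\zeta-c^\top x$. The value $w=0$ corresponds to $c=\mathbf 1/(1-a)>0$, so every small $w$ comes from positive costs.

*Step 2: A shared demand.* In the model with substitution, select two components that give an invertible submatrix. After relabeling and changing units, the constraints are
$$y_1+\rho y_2\le x_1,\qquad\rho'y_1+y_2\le x_2,\qquad y_1+y_2\le d,$$
where $\rho,\rho'\ge0$, $\rho\rho'<1$ and $\rho<1$. Take $p=(1-\vartheta)(1,\rho)+\vartheta(1,1)$. For small $\vartheta>0$, this is a strictly positive combination of the two component rows.

Let $x$ be the component usage of some $\bar y>0$, and put $t_1=\bar y_1+\rho\bar y_2<t_2=\bar y_1+\bar y_2$. The revenue is at most each of $d$, $(1-\vartheta)t_1+\vartheta d$ and $p^\top\bar y$. The smallest of these bounds is attained on the feasible path from $0$ through $(t_1,0)$ to $\bar y$. Hence the revenue is
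$$(1-\vartheta)\min\{t_1,d\}+\vartheta\min\{t_2,d\}.$$
This gives (2) with $q=\mathbf 1$, $B=(1-\vartheta,\vartheta)^\top$ and $\zeta=((1-\vartheta)t_1,\vartheta t_2)$. Again every small $w$ comes from positive costs.

*Step 3: The robust decision.* Put $\zeta=kB\mu+\lambda z$. Add $kw^\top B\mu$ to the robust objective in (2) and divide by $\lambda$. By Lemma 2, the result converges to $\max_u\{u^\top z+\Gamma(u)\}-w^\top z$. Here, writing $B_i$ for the columns of $B$,
$$\Gamma(u)=\max_{\pi:\ \mathbb E_\pi\omega=u}\ \sum_i\sigma_i\sqrt{\mathbb E_\pi(B_i^\top\omega)^2/\beta-(B_i^\top u)^2}, \tag{6}$$
and $\omega$ ranges over $\{0,e_1,e_2,q\}$. The function $\Gamma$ is concave.

Suppose that $0<w_1/q_1<w_2/q_2$ and $w_1+w_2<1$. The laws $\pi$ with mean $w$ are parameterized by $\pi(q)\in[0,w_1/q_1]$. For any $v\ge0$,
$$\mathbb E_\pi(v^\top\omega)^2=v_1^2w_1+v_2^2w_2+\pi(q)\big[(v^\top q)^2-v_1^2q_1-v_2^2q_2\big].$$
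The bracket is nonnegative, so $\pi(q)=w_1/q_1$ is optimal in (6). Therefore
$$\Gamma(w)=\sum_i\sigma_i\sqrt{V_i},\qquad V_i=\frac{\ell(B_i)^\top w}{\beta}-(B_i^\top w)^2,\qquad \ell(v)=\Big(\frac{(v^\top q)^2-v_2^2q_2}{q_1},\ v_2^2\Big). \tag{7}$$

Note that $\ell_j(v)\ge v_j^2$. For small $w$ we thus have $V_i>0$ and $\partial_jV_i\ge0$, the latter strictly when $\ell_j(B_i)>0$. Also $\partial_1\partial_jV_i\le0$. Hence
$$\partial_1\partial_j\sqrt{V_i}=\frac{2V_i\,\partial_1\partial_jV_i-\partial_1V_i\,\partial_jV_i}{4V_i^{3/2}}\le0\qquad(j=1,2),$$
with strict inequality if $\ell(B_i)>0$. Such a column exists: the second column in Step 1, where $q_2>1$, and the only column in Step 2. By (5), both coordinates of $z^*(w)$ are strictly increasing in $w_1$.

Fix such a small $w$. Raise $w_1$ slightly, and then lower $w_2$ by a much smaller amount. This gives a vector $w'$, as close to $w$ as we wish, with
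$$w_2'<w_2\qquad\text{and}\qquad z^*(w')>z^*(w).$$

*Step 4: Conclusion.* Choose balls around $z^*(w)$ and $z^*(w')$ so small that every point of the second strictly exceeds every point of the first. For large $k$, they consist of interior feasible decisions at which (2) holds. In Step 1 this follows from $B\mu>0$. In Step 2 we also need $t_1<t_2$. This holds on small balls, because (7) gives
$$\frac{z_2^*}{\vartheta}-\frac{z_1^*}{1-\vartheta}=\frac{\sigma_1}{2\beta\sqrt{V_1}}>0.$$

By Lemma 3, there is $\delta>0$ such that, for large $k$, regret at most $\delta\lambda$ on both instances puts the two induced decisions in the interiors of their balls. Then $\zeta'>\zeta$ and $w_2'<w_2$, which contradicts Lemma 1. Lemma 3 also shows that $\mathrm{OPT}_k=-kw^\top B\mu+O(\lambda)$, and likewise for $w'$. ∎

**Proof of Proposition 2.** Select two products and a component they share. Choose units so that its constraint is $y_1+y_2\le x$, and put $S=d_1+d_2$.

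*Part (i).* With prices $(1+\Delta,1)$ and cost $1-w$, the total cost is
$$\Delta(x-d_1)^++(x-S)^+-(\Delta+w)x .$$
Suppose that a forecast induces $x$ at $\Delta=0$ and margin $w$, and induces $x'<x$ at $\Delta=1$ and margin $w'$. We claim that $w'\le w$.

Put $\eta=(x-x')/2$ and $t=x'+\eta$, and let $\chi$ be the indicator of $\{S<t\}$. Moving from $x'$ to $t$ raises the cost of the second instance by at most $\eta(\chi-w')$. Optimality and subadditivity give $w'\le\varrho_{\mathbb Q}(\chi)$. In the first instance, $(x-S)^+\ge(t-S)^++\eta\chi$, and the two terms on the right are comonotone. Optimality gives $\varrho_{\mathbb Q}(\chi)\le w$. This proves the claim.

For the robust problem, put $x=k(\mu_1+\mu_2)+\lambda z$. Replacing $(x-d_1)^+$ by $x-d_1$ changes the risk by at most $\mathbb E(d_1-x)^+/\beta$, which is $O(\lambda^2/k)=o(\lambda)$ by (4). Subtract a constant from the robust objective and divide by $\lambda$. By Lemma 2, the limit is $\max_{u\in[0,1]}\{uz+\Gamma_\Delta(u)\}-wz$, where
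$$\Gamma_\Delta(u)=\sigma_1\sqrt{\alpha^2(\Delta+u)^2+u(1-u)/\beta}+\sigma_2\sqrt{u/\beta-u^2}.$$
At $u=\frac12$, the derivative of the first term is
$$\frac{\sigma_1\alpha^2(\Delta+\frac12)}{\sqrt{\alpha^2(\Delta+\frac12)^2+1/(4\beta)}}.$$
Since $\alpha>0$, this is strictly increasing in $\Delta$. By (5) and continuity, there is $w'>\frac12$ such that the limiting minimizer for $\Delta=1$ and margin $w'$ is strictly below the one for $\Delta=0$ and margin $\frac12$. By Lemma 3, regret at most $\delta\lambda$ on both instances would give $x'<x$. This contradicts the claim.

*Part (ii).* Consider the prices $(1,0)$, $(1,1)$ and $(2,1)$, with costs $\theta_i\lambda^2/k^2$ for $i=1,2,3$. Put $x=k(\mu_1+\mu_2+v)$ with $0<v<\mu_2/2$, and let $\bar\sigma=\sigma_1+\sigma_2$. Up to terms with fixed expectation, the three second-stage costs are
$$(d_1-x)^+,\qquad(S-x)^+,\qquad(d_1-x)^++(S-x)^+.$$
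We claim that their worst-case expectations, divided by $\lambda^2/k$, converge to
$$\frac{\sigma_1^2}{4(\mu_2+v)},\qquad\frac{\bar\sigma^2}{4v},\qquad\frac{\bar\sigma^2}{4v}.$$

The first two limits follow from (4) and $-\phi_0(z)\sim1/(4z)$. The extremal laws $k\mu+\lambda T_z\sigma$ are nonnegative for large $k$, since $T_z\ge-1$ when $z>0$.

The third cost is at least the second. For the reverse bound, put $\xi=d-k\mu$, $L=kv$, $\vartheta_i=\sigma_i/\bar\sigma$ and $W=\sum_{i=1}^2\xi_i^2/(4L\vartheta_i)$. Completing squares gives $a^\top\xi\le W+L\sum_ia_i^2\vartheta_i$ for every $a\in\mathbb R^2$. Since $2L\le k\mu_2$, the third cost satisfies
$$\max\{0,\ \xi_1+\xi_2-L,\ 2\xi_1+\xi_2-2L-k\mu_2\}\le W .$$
Moreover $\mathbb EW\le\lambda^2\bar\sigma^2/(4L)$, which proves the claim.

Now set
$$v_0=\frac{\mu_2}4,\qquad\theta_1=\frac{\sigma_1^2}{4(\mu_2+v_0)^2},\qquad\theta_2=\frac{\bar\sigma^2}{4v_0^2},\qquad\theta_3=\theta_2+\frac{\theta_1}2.$$
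The three limiting objectives have the unique minimizers $v_0$, $v_0$ and $\bar\sigma/(2\sqrt{\theta_3})<v_0$. By Lemma 3, regret at most $\delta\lambda^2/k=\delta k^{s-1}$ on all three instances forces the induced decisions to satisfy $x^{(3)}<\min\{x^{(1)},x^{(2)}\}$.

Under any forecast, however, the third objective is the sum of the first two minus a positive multiple of $x$. By convexity it is strictly decreasing on $[0,\min\{x^{(1)},x^{(2)}\}]$. This is a contradiction. ∎

**Proof of Proposition 3.** Select one product and one component that it uses. Choose units so that $y\le x$, and take price $1$ and cost $1-w$. Put $x=k\mu_1+\lambda z$, and define
$$\Gamma(u)=\sigma_1\sqrt{u/\beta-u^2},\qquad F(z)=\max_{u\in[0,1]}\{uz+\Gamma(u)\}.$$
For $u\in[\frac18,\frac78]$, the attaining laws in Lemma 2 have uniformly bounded support. So for large $k$ the normalized robust objective equals $F(z)-wz$ on the whole interval $-\Gamma'([\frac18,\frac78])$. The function $F$ is strongly convex there, because $\Gamma''$ is continuous and negative.

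Under an $m$-point forecast, the ranking of the scenario losses does not depend on $x$. The forecast objective is thus piecewise linear, with kinks only at the atoms. For all but finitely many $w$, the induced decision is therefore an atom or an endpoint of the feasible interval. These are at most $m+2$ points.

Let $\mathcal I=-\Gamma'([\frac14,\frac34])$. In the variable $z$, at least half of $\mathcal I$ lies at distance at least $|\mathcal I|/(4(m+2))$ from all these points. Choose a nonexceptional $w$ with $z^*(w)$ in that part. Strong convexity near $z^*(w)$, together with convexity elsewhere, gives regret at least $\delta\lambda/m^2$. ∎

### A.3. Proofs of the Upper Bounds

**Proof of Proposition 4.** Call $\psi_J$ *admissible* if it is concave, nondecreasing, bounded and $p_1$-Lipschitz on $[0,\infty)$, vanishes at zero, and is eventually constant when $\beta<1$. We first show that, for admissible functions, the forecast (3) satisfies
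$$\varrho_{\mathbb Q}(g(x,d))=-\sum_J\psi_J(t_J(x)). \tag{8}$$

The function $\kappa$ is finite and nonincreasing on $(0,\infty)$, and it is bounded if $\beta<1$. Hence $d(u)\ge0$, and the dominating vector exists when it is needed. Since $\kappa(v)>t$ if and only if $\psi_J'(t+)>v$,
$$\int_0^1\mathrm{Rev}_J(t,d(u))\,du=\sum_l\int_{p_{l+1}}^{p_l}\min\{t,\kappa(v)\}\,dv=\int_0^t\psi_J'(\tau+)\,d\tau=\psi_J(t).$$
The cost $g$ is nonincreasing in $d$, so the scenarios $d(U)$ form a worst $\beta$-tail of the forecast. This proves (8).

Next we check that $\phi_J$ is admissible. It is an infimum of functions $t\mapsto\mathbb E[Z\,\mathrm{Rev}_J(t,d)]$ with $Z\ge0$ and $\mathbb EZ=1$. So it is concave, nondecreasing and $p_1$-Lipschitz, and it vanishes at zero. Taking $Z=1$ shows that it is bounded.

If $\beta<1$, Markov's inequality gives a number $M$ with $\mathbb P(S_n\le M)\ge\beta$ for all $\mathbb P\in\mathcal A_k$. The lower $\beta$-tail of the revenue then depends only on $\min\{\mathrm{Rev}_J(t,d),p_1M\}$. This quantity is independent of $t$ once $p_nt\ge p_1M$. So $\phi_J$ is eventually constant.

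Finally,
$$\sup_{\mathbb P\in\mathcal A_k}\varrho_{\mathbb P}(g(x,d))=-\sum_J\phi_J(t_J(x)). \tag{9}$$
Subadditivity gives "$\le$". For "$\ge$", choose a nearly worst-case law for each block, and couple these laws so that the block revenues are comonotone. The coupling lies in $\mathcal A_k$, which constrains only marginals. Equations (8) and (9) prove exactness.

In a dedicated network every block is a single product, and $\phi_J$ is proportional to its price. The demands (3) are therefore the same for all positive prices. That forecast remains exact when some prices vanish. ∎

The next lemma applies the usual tangent approximation of concave functions (see Rote 1992) on dyadic intervals.

**Lemma 4 (Tangent approximation).** *Let $\phi\le\bar\phi$ be concave and $O(1)$-Lipschitz on $\mathbb R$ or on $[0,\infty)$. Let $K$ be a nonempty set of $O(1)$ points that contains any endpoint of the domain, and let $D(t)$ be the distance from $t$ to $K$. Suppose that $\bar\phi$ is piecewise linear with kinks in $K$, and that $\bar\phi-\phi=O(\lambda^2/(\lambda+D))$. Then, for every integer $M\ge1$, the minimum $\psi$ of $\bar\phi$ and $O(M)$ suitable tangents of $\phi$ satisfies*
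$$\phi\le\psi\le\phi+O(\lambda/M^2).$$

*Proof.* Where $D\ge M^2\lambda$, the function $\bar\phi$ is already accurate enough. Cover the rest by level $0$, where $D\le\lambda$, and by the levels $j\ge1$ with $2^{j-1}\le M^2$, where $2^{j-1}\lambda\le D\le2^j\lambda$. Level $j$ consists of $O(1)$ intervals of length at most $2^j\lambda$.

On $[t-D(t)/2,\ t+D(t)/2]$, the difference $\bar\phi-\phi$ is convex, nonnegative and $O(\lambda^2/D(t))$. Its one-sided slopes at $t$ are therefore $O(\lambda^2/D(t)^2)$ in absolute value. Hence the slope of $\phi$ varies by $O(4^{-j})$ on each interval of level $j\ge1$. For $j=0$ the same bound follows from the Lipschitz condition.

Put $M_j=\lceil2^{-j/2}M\rceil$. Cut each interval of level $j$ into at most $2M_j$ parts, each of length at most $2^j\lambda/M_j$ and with interior slope variation $O(4^{-j}/M_j)$. One tangent per part has error $O(2^{-j}\lambda/M_j^2)=O(\lambda/M^2)$. The total number of tangents is $O(\sum_jM_j)=O(M)$. ∎

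**Proof of Proposition 5.** Inequality (1) covers all $m$ below any fixed constant, so we assume that $m$ is large. Within a block, write $\bar\mu_l=\sum_{j\le l}\mu_j$ and $\bar\sigma_l=\sum_{j\le l}\sigma_j$.

*Part (i).* Proposition 4 covers $m=\infty$. For finite $m$, take $k$ so large that $k\mu\ge\alpha\lambda\sigma$, and put
$$\tau_l=k\bar\mu_l-\alpha\lambda\bar\sigma_l,\qquad\bar\phi_J(t)=\sum_l\Delta_l\min\{t,\tau_l\}.$$
The set $\mathcal A_k$ contains the law with mass $\beta$ at $k\mu-\alpha\lambda\sigma$ and, if $\beta<1$, the remaining mass at $k\mu+\lambda\sigma/\alpha$. Hence $\phi_J\le\bar\phi_J$.

In the other direction, $\sqrt{u/\beta-u^2}\le\alpha u+\sqrt{u(1-u)/\beta}$. Lemma 2 therefore gives, for every $\mathbb P\in\mathcal A_k$,
$$\varrho_{\mathbb P}((t-S_l)^+)\le\max_{u\in[0,1]}\Big\{u(t-\tau_l)+\lambda\bar\sigma_l\sqrt{u(1-u)/\beta}\Big\}=\frac{t-\tau_l+\sqrt{(t-\tau_l)^2+\lambda^2\bar\sigma_l^2/\beta}}2 .$$
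The right side is $(t-\tau_l)^++O(\lambda^2/(\lambda+|t-\tau_l|))$. By subadditivity, Lemma 4 applies to $\phi_J\le\bar\phi_J$ with $K=\{0,\tau_1,\dots,\tau_n\}$, uniformly in the prices.

The resulting $\psi_J$ is admissible and has $O(M)$ linear pieces. Each $S_l(u)$ in (3) is then a monotone step function with $O(M)$ values, so the forecast has $O(M)$ atoms. Take $M$ to be a small constant multiple of $m$. By (8) and (9), the two objectives differ by $O(\lambda/m^2)$ at every $x$.

In a dedicated network, build this forecast for unit prices. For other prices, the error of each product is multiplied by its price, so the bound persists.

*Part (ii).* Apply Lemma 4 on $\mathbb R$, with $\lambda$ replaced by $1$, to $\phi_0\le\min\{\cdot,0\}$. The resulting $\psi$ is concave and piecewise linear, and it equals $\min\{z,0\}$ for large $|z|$. Thus $\psi(z)=\mathbb E\min\{z,T\}$ for a random variable $T$. With $M$ a small multiple of $m$, this variable has at most $m$ atoms and
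$$0\le\mathbb E\min\{z,T\}-\phi_0(z)=O(1/m^2).$$
For $m=\infty$, take $\Pr(T>z)=\phi_0'(z)$, which makes the error zero.

The forecast is the law of $(k\mu+\lambda T\sigma)^+$, which does not depend on prices. By (4), taking the positive part changes each coordinate by $O(\lambda^2/k)$ in expectation. The expected revenue of a block under the forecast is therefore
$$\sum_l\Delta_l\Phi_l(t)+O\Big(\frac\lambda{m^2}+\frac{\lambda^2}k\Big),\qquad\text{where }\ \Phi_l(t)=k\bar\mu_l+\lambda\bar\sigma_l\,\phi_0\Big(\frac{t-k\bar\mu_l}{\lambda\bar\sigma_l}\Big).$$

It remains to show that $\phi_J=\sum_l\Delta_l\Phi_l+O(\lambda^2/k)$ uniformly in $t$. Inequality (4) gives $\phi_J\ge\sum_l\Delta_l\Phi_l$. For the reverse bound, fix a small constant $\eta>0$, so that at most one index $l$ satisfies $|t-k\bar\mu_l|\le\eta k$. For every other index and every law in $\mathcal A_k$, Jensen's inequality and (4) give
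$$\mathbb E\min\{t,S_l\}\le\min\{t,k\bar\mu_l\}\le\Phi_l(t)+O(\lambda^2/k).$$
If an exceptional index $l$ exists, use the law of $k\mu+\lambda T_z\sigma$ with $z=(t-k\bar\mu_l)/(\lambda\bar\sigma_l)$. Since $|T_z|\le2|z|+1$, this law is nonnegative for small $\eta$ and large $k$. It attains $\Phi_l(t)$ exactly, which gives the reverse bound.

There are finitely many price orderings, so the constants are uniform in $p$. Equation (9) and $\lambda^2/k=k^{s-1}$ complete the proof. ∎

### A.4. Proof of Theorem 2

If $A$ has rank one, there is a single block, and (9) holds by definition. The rest of the proof of Proposition 4 uses only that first moments are bounded over $\mathcal A_k$. So the forecast (3) is exact.

Now let $A$ have rank at least two. Inequality (1) with $d^0=k\hat\mu$ gives the upper bound. For the lower bound, the network contains a subsystem of the form (2) with $B$ positive and diagonal. If $A$ is coupled, this is Step 1 in the proof of Proposition 1. Otherwise we select one product and one component from each of two blocks, and take $q=\mathbf 1$. We extend $B$ by zero columns for the unselected demands.

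*Step 1: A limiting problem.* For $z<0$, define
$$\Psi(z)=\frac{\varepsilon^2}{4\beta}\max_{\omega\in\{e_1,e_2,q\}}\frac{\|B^\top\omega\|^2}{-\omega^\top z}.$$
Let $\mathcal P=\{v:\omega^\top v\ge\|B^\top\omega\|^2\text{ for }\omega=e_1,e_2,q\}$. This polyhedron lies in the open positive quadrant. Every $z<0$ can be written uniquely as $-tv$ with $t>0$ and $v\in\partial\mathcal P$, and then
$$\Psi(z)-u^\top z=\frac{\varepsilon^2}{4\beta t}+t\,u^\top v .$$

Choose $u>0$ such that $u^\top v$ has a unique minimizer $v^*$ on $\mathcal P$. The vertex $v^*$ remains the unique minimizer for nearby $u$. The unique minimizer of $\Psi(z)-u^\top z$ is then
$$z^*(u)=-\frac{\varepsilon\,v^*}{2\sqrt{\beta\,u^\top v^*}}.$$
Pick a nearby $u'$ with $u_2'<u_2$ and $u'^\top v^*>u^\top v^*$. Then $z^*(u')>z^*(u)$.

Choose closed balls around these two points, inside the open negative quadrant, such that every point of the second strictly exceeds every point of the first. Let $\mathcal K$ be their union, and let $\delta$ be a constant from Lemma 3 that works for both.

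*Step 2: Approximation.* For $\gamma=2^{-j}$, take the margins $w=\gamma^2u$. Write $\zeta=kB\hat\mu+\lambda z/\gamma$ and $\xi=(d-k\hat\mu)/\lambda$. After subtracting a constant and dividing by $\lambda\gamma$, the robust objective is $\Psi_{k,\gamma}(z)-u^\top z$, where
$$\Psi_{k,\gamma}(z)=\gamma^{-2}\sup_{\mathbb P\in\mathcal A_k}\varrho_{\mathbb P}(h(z-\gamma B\xi)).$$
Let $\hat\xi$ denote $\xi$ under the nominal law. Then $\mathbb E\|\hat\xi\|^2\le V\triangleq\mathrm{Tr}\,\hat\Sigma$. We show that there is a fixed finite range $j_0\le j\le j_1$ such that, for every large $k$, some $j$ in this range gives
$$|\Psi_{k,\gamma}-\Psi|\le\delta\quad\text{on }\mathcal K. \tag{10}$$

For the lower estimate, fix $z\in\mathcal K$ and a maximizing $\omega$ in $\Psi(z)$. Put $\rho=-2\omega^\top z/\|B^\top\omega\|$. The event $\{\|\hat\xi\|^2\le2V\}$ has probability at least $\frac12$. Take mass $\gamma^2\varepsilon^2/\rho^2$ from this event and move it by the vector
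$$-\frac{\rho}{\gamma}\cdot\frac{B^\top\omega}{\|B^\top\omega\|}.$$
For small $\gamma$, this mass is at most $\min\{\beta,\frac12\}$. The squared transport cost is $\varepsilon^2$. For fixed $\gamma$ and large $k$, the moved demands are nonnegative. On the moved mass, $h\ge-\omega^\top z-O(\gamma)$, and $h\ge0$ elsewhere. Thus $\Psi_{k,\gamma}\ge\Psi-O(\gamma)$ uniformly on $\mathcal K$.

Choose $j_0$ so that, for all $j\ge j_0$, these estimates apply with error at most $\delta$. We also require that $\gamma^2u$ and $\gamma^2u'$ come from positive costs and have coordinate sums below one.

For the upper estimate, couple $\xi$ with $\hat\xi$ so that $\mathbb E\|\xi-\hat\xi\|^2\le\varepsilon^2$. Fix $\eta\in(0,1)$ with $\Psi/(1-\eta)\le\Psi+\delta/2$ on $\mathcal K$. By sublinearity,
$$h(z-\gamma B\xi)\le h\big((1-\eta)z-\gamma B(\xi-\hat\xi)\big)+h(\eta z-\gamma B\hat\xi).$$
We bound the first term using $(a-t)^+\le a^2/(4t)$ for $t>0$. The second term is $O(\gamma\|\hat\xi\|)$. It vanishes unless $\gamma\|\hat\xi\|\ge c_0$, where $c_0>0$ does not depend on $k$, $j$ or $z\in\mathcal K$. Since $\varrho(L)\le\mathbb EL/\beta$ for $L\ge0$, we obtain
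$$\Psi_{k,\gamma}(z)\le\frac{\Psi(z)}{1-\eta}+C\,2^j\,\mathbb E\big[\|\hat\xi\|\,\mathbb I\{\|\hat\xi\|\ge c_02^j\}\big]$$
for a constant $C$. The last term sums over all $j\ge0$ to at most $2CV/c_0$. If $j_1-j_0$ is a large enough constant, then for every $k$ it is at most $\delta/2$ for some $j\in[j_0,j_1]$. This proves (10).

*Step 3: Conclusion.* For large $k$, take $\gamma$ as in (10), and consider the two instances with margins $\gamma^2u$ and $\gamma^2u'$. They have the same prices. The points of $\mathcal K$ correspond to interior feasible decisions at which (2) holds.

If a forecast had regret at most $\delta2^{-j_1}\lambda$ on both instances, Lemma 3 would put the induced decisions in the interiors of the two balls. Then $\zeta'>\zeta$ while $\gamma^2u_2'<\gamma^2u_2$, which contradicts Lemma 1. Hence $R^{\rm pub}_\infty(k)$ is at least a constant times $k^{s/2}$. Since $R^{\rm pub}_\infty\le R^{\rm pub}_m\le R^{\rm pri}_m$, the theorem follows. ∎
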